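# A Short Proof of Existence and Consistency for Pre-Shape Mesh Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesh quality can be controlled during shape optimization by tracking prescribed node densities on the shape and in the hold-all domain. The main theorem of Luft and Schulz on this method asserts that the regularized problem has a solution and that its gradient systems are consistent. We give a self-contained proof from two elementary lemmas, each of which serves for both surface and volume. No structure theorem, elliptic theory or imported theorem on prescribed Jacobians is needed. Consistency holds as stated. The existence assertion is false as stated: it holds if and only if the volume target extends smoothly and positively across the shape. We prove both directions and give an explicit counterexample in two dimensions.

## 1 Introduction

A shape optimization routine moves the nodes of a mesh, and large displacements tend to spoil the cells on which the state equation is solved. Luft and Schulz [8] counter this by adding two force terms to the shape gradient system. One redistributes nodes along the shape, the other in the surrounding volume. Their main theorem [8, Thrm. 3], which builds on [8, Thrms. 1, 2], justifies the method by an existence and a consistency statement.

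The proof in [8] is the only one known to us. It draws on the companion paper [7] for a structure theorem, a derivative formula, a characterization of stationary points and an existence result of Moser type. It then joins two diffeomorphisms constructed on either side of the shape.

The underlying transport problem is classical. In [9], Moser connects two volume forms of equal mass on a closed manifold by a flow. Banyaga [1] extends this to manifolds with pointwise fixed boundary. The authors of [3] work out Banyaga's method in detail and allow corners. They use an induction on the dimension and an atlas deformed so that all charts share an open set. In [6], Dacorogna and Moser treat Hölder data on domains by elliptic methods. Cardona and Miranda [4] keep an interior hypersurface fixed, for forms vanishing transversally on it, by means of relative cohomology.

This note has two aims. The first is a proof that is short even with all of its ingredients included. The first variation of either tracking functional is $\int\rho\,\nabla(\rho-f)\cdot V$, from which stationary points can be read off. Existence comes from a single flow on the entire domain, built from two explicit integrals, so nothing has to be glued. Beyond calculus on manifolds, we use only the Jordan–Brouwer theorem and the basic facts on traces in $H^1$.

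The individual devices are known. The flow is Moser's [9]. The integral (4) is Bogovskiĭ's operator [2, 5] after a change of variables. The integral (5) and the passage from charts to the manifold come from the textbook proofs of the relative Poincaré lemma and of de Rham's theorem in top degree. The choice of test fields separating the force terms is that of [8].

The second aim is to determine exactly when the theorem is true. The hypotheses in [8] allow the volume target to jump across the shape, and then no minimizing diffeomorphism exists. We prove existence under a condition that is also necessary, hence in every case in which the original assertion is correct.

Section 2.1 contains the two lemmas. Section 2.2 applies them to the shape mesh and Section 2.3 to the volume mesh, ending with the main theorem. Section 3 presents the counterexample. Our Theorems 1–3 correspond to Theorems 1–3 of [8]. Statements and numbering of [7, 8] refer to the arXiv versions.

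## 2 Theory of Regularization by Parameterization Tracking

Smooth means $C^\infty$, up to the boundary if there is one. A diffeomorphism $\Psi$ between Riemannian manifolds carries a density $\rho$ to
$$\Psi_*\rho:=(\rho\circ\Psi^{-1})\,|\det D\Psi^{-1}|,$$
with the determinant taken in orthonormal frames. This operation preserves mass and respects composition.

### 2.1 Density Tracking with an Invariant Hypersurface

Let $N$ be a compact Riemannian manifold of dimension $d\ge1$. Let $S$ be the union of $\partial N$ and a compact hypersurface without boundary in the interior of $N$. Either set may be empty. We call the components of $N\setminus S$ *parts*, and write $\mathfrak X_S$ for the smooth vector fields on $N$ that vanish on $S$.

A smooth family $v_t\in\mathfrak X_S$ generates a flow of diffeomorphisms $\Psi_t$ fixing $S$ pointwise. For a smooth family of functions $r_t$, the chain rule and Liouville's formula give
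$$\partial_t\big[(r_t\circ\Psi_t)\,|\det D\Psi_t|\big]=\big[(\partial_tr_t+\operatorname{div}(r_tv_t))\circ\Psi_t\big]\,|\det D\Psi_t|.$$
Hence
$$r_t=(\Psi_t)_*r_0\ \text{ for all }t\quad\iff\quad\partial_tr_t+\operatorname{div}(r_tv_t)=0\ \text{ for all }t.\tag{1}$$

**Lemma 1 (Stationary Densities).** *Let $\rho$ be smooth and positive on $N$. Let $f\in L^2(N)$ be smooth on $N\setminus S$, with the same integral as $\rho$ over each part. For $V\in\mathfrak X_S$ with flow $\Psi_t$,*
$$\frac{d}{dt}\Big|_{t=0}\frac12\int_N\big((\Psi_t)_*\rho-f\big)^2=-\int_N(\rho-f)\operatorname{div}(\rho V)=\int_N\rho\,\nabla(\rho-f)\cdot V,\tag{2}$$
*where the second equality is asserted for $V$ with compact support in $N\setminus S$. If (2) vanishes for all such $V$, then $\rho=f$ on $N\setminus S$.*

*Proof.* The first equality follows from (1), and the second is integration by parts. If the last integral always vanishes, then $\nabla(\rho-f)=0$ on $N\setminus S$, because $\rho>0$. So $\rho-f$ is constant on each part. Its integral there is zero, so the constant is zero. ∎

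**Lemma 2 (Transport of Densities).** *Let $\rho$ and $f$ be smooth and positive on $N$, with equal integrals over each part. Then $\Psi_*\rho=f$ for a diffeomorphism $\Psi$ of $N$ that fixes $S$ pointwise.*

*Proof.* It suffices to find $X\in\mathfrak X_S$ with $\operatorname{div}X=\rho-f$. Indeed,
$$r_t=(1-t)\rho+tf>0,\qquad v_t=X/r_t,\qquad 0\le t\le1,$$
then satisfy the right side of (1), and $\Psi=\Psi_1$ is as required.

Write $[h]$ for the class of $h$ in the vector space $C^\infty(N)/\operatorname{div}\mathfrak X_S$. We show that there are classes $e_C$, one for each part $C$, such that
$$[h]=\sum_C\Big(\int_Ch\Big)e_C\qquad\text{for all }h\in C^\infty(N).\tag{3}$$
For $h=\rho-f$ this gives $[h]=0$, which provides $X$.

Every point has a chart onto a cube $Q=(-\varepsilon,\varepsilon)^d$, or onto its half $x_1\ge0$ at $\partial N$, in which $S$ is empty or equals $\{x_1=0\}$. We only use charts with volume element $dx$, so that integrals and divergences are the Euclidean ones. If the volume element is $w\,dx$, this is achieved by replacing $x_1$ with $\int_0^{x_1}w(s,x')\,ds$ and shrinking the chart. Here $x'=(x_2,\dots,x_d)$.

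*Cubes that miss $S$.* For $h,b\in C_c^\infty(Q)$ with $\int b=1$, extended by zero, put
$$Y(x)=\int_{\mathbb R^d}\int_0^1z\,h(x-tz)\,b(x+z-tz)\,dt\,dz.\tag{4}$$
Only a bounded set of $z$ contributes, so $Y$ is smooth. The point $x$ lies on the segment from $x-tz$ to $x+z-tz$. Thus $Y$ is supported in the convex hull of $\operatorname{supp}h\cup\operatorname{supp}b$, a compact subset of $Q$. On the product $h(x-tz)\,b(x+z-tz)$ the operator $z\cdot\nabla_x$ acts as $-\partial_t$, so
$$\operatorname{div}Y(x)=\int_{\mathbb R^d}\big(h(x)b(x+z)-h(x-z)b(x)\big)\,dz=h(x)-b(x)\int h.$$
Therefore $[h]=(\int h)[b]$. In particular, $[b]$ depends only on $Q$. Overlapping cubes admit a common $b$, so by connectedness all cubes in a part $C$ give the same class $e_C$. A partition of unity now proves (3) for every $h$ vanishing near $S$.

*Cubes that meet $S$.* Let $h$ have compact support in such a cube or half cube. Choose $\chi\in C_c^\infty(-\varepsilon,\varepsilon)$ equal to $1$ near $0$, and put
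$$Y(x)=\Big(\chi(x_1)\int_0^{x_1}h(s,x')\,ds,\ 0,\dots,0\Big).\tag{5}$$
Then $Y\in\mathfrak X_S$, and $h-\operatorname{div}Y$ vanishes near $S$, so it satisfies (3). Since $\operatorname{div}Y$ has integral zero over each half cube, subtracting it changes neither side of (3). Hence $h$ satisfies (3).

A partition of unity gives (3) for all $h$. ∎

### 2.2 Regularization of the Shape Mesh

#### 2.2.1 Preliminaries

Let $M\subset\mathbb R^{n+1}$, $n\ge1$, be a smooth, compact, connected, orientable hypersurface without boundary. Let $\Omega$ be $\mathbb R^{n+1}$ or the interior of the hold-all domain of Section 2.3. A *pre-shape* is an embedding $\varphi\in\operatorname{Emb}(M,\Omega)$, and its *shape* is $\Gamma=\varphi(M)$. The original problem is to minimize a shape differentiable functional $\mathcal J(\Gamma)$.

We are given a smooth positive density $g^M$ on $M$. On each shape we are given a smooth positive target $f_\Gamma$, independent of the parameterization, with $\int_\Gamma f_\Gamma=\int_Mg^M$. Set $\rho_\varphi=\varphi_*g^M$, which is written $g^M\circ\varphi^{-1}\cdot\det D^\tau\varphi^{-1}$ in [8]. For $\alpha^\tau>0$, the shape regularized problem is
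$$\min_\varphi\ \mathcal J(\varphi(M))+\alpha^\tau\mathfrak J^\tau(\varphi),\qquad\mathfrak J^\tau(\varphi)=\frac12\int_\Gamma(\rho_\varphi-f_\Gamma)^2\,ds.\tag{6}$$

The derivatives $\mathcal D\mathcal J(\Gamma)[V]$ and $\mathfrak D\mathfrak J^\tau(\varphi)[V]$ are taken along the flow of $V$. As usual, and as in [7], these are identified with the derivatives along $\mathrm{id}+tV$. As in [8], the gradient systems presuppose that they exist and extend to bounded linear functionals on $H=H^1(\Omega,\mathbb R^{n+1})$.

If $V\in C_c^\infty(\Omega,\mathbb R^{n+1})$ is tangent to $\Gamma$, its flow preserves $\Gamma$, and therefore $\mathcal J(\Gamma)$ and $f_\Gamma$. Formula (2) with $N=\Gamma$ and $S=\emptyset$ then gives
$$\mathcal D\mathcal J(\Gamma)[V]=0,\qquad\mathfrak D\mathfrak J^\tau(\varphi)[V]=\langle g^{\mathcal T}_\varphi,V\rangle\qquad(V\text{ tangent to }\Gamma),\tag{7}$$
where, for all $V\in H$,
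$$\langle g^{\mathcal T}_\varphi,V\rangle:=\int_\Gamma\rho_\varphi\,\nabla_\Gamma(\rho_\varphi-f_\Gamma)\cdot V\,ds.\tag{8}$$
This functional vanishes on normal fields, so it is the tangential component of $\mathfrak D\mathfrak J^\tau(\varphi)$.

**Remark 1 (Agreement of Derivative Formulas).** The longer expressions for the tangential components in [8] are obtained from (2) by integrating the identity
$$(\rho-f)\operatorname{div}(\rho V)=\tfrac12(\rho^2-f^2)\operatorname{div}V+(\rho-f)\nabla f\cdot V+\operatorname{div}\big(\tfrac12(\rho-f)^2V\big).$$

#### 2.2.2 Existence and Consistency

Fix a symmetric, positive definite bilinear form $a$ on $H$. The original, full and modified gradients solve, for all $V\in H$,
$$\begin{aligned}
a(U^{\mathcal J},V)&=\mathcal D\mathcal J(\Gamma)[V],\\
a(U^{\mathcal J+\mathfrak J^\tau},V)&=\mathcal D\mathcal J(\Gamma)[V]+\alpha^\tau\,\mathfrak D\mathfrak J^\tau(\varphi)[V],\\
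a(\tilde U,V)&=\mathcal D\mathcal J(\Gamma)[V]+\alpha^\tau\langle g^{\mathcal T}_\varphi,V\rangle.
\end{aligned}\tag{9}$$
By definiteness, a gradient is zero exactly when its right hand side is the zero functional.

**Theorem 1 (Shape Regularization).** *Every minimizer of $\mathcal J$ has a parameterization that solves (6) and has $\mathfrak J^\tau=0$. Moreover, at every pre-shape $\varphi$,*
$$\tilde U=0\iff U^{\mathcal J+\mathfrak J^\tau}=0\iff\big(U^{\mathcal J}=0\ \text{ and }\ \rho_\varphi=f_\Gamma\big).$$

*Proof.* Let $\varphi_0$ parameterize a minimizer $\Gamma$. Lemma 2 with $N=\Gamma$ and $S=\emptyset$ gives $\Psi$ with $\Psi_*\rho_{\varphi_0}=f_\Gamma$. Then $\mathfrak J^\tau(\Psi\circ\varphi_0)=0$, so $\Psi\circ\varphi_0$ minimizes both summands of (6).

Now let $\varphi$ be any pre-shape with $\tilde U=0$ or $U^{\mathcal J+\mathfrak J^\tau}=0$. Every smooth tangent field on $\Gamma=\varphi(M)$ extends to some $V\in C_c^\infty(\Omega,\mathbb R^{n+1})$. By (7), either assumption gives $\langle g^{\mathcal T}_\varphi,V\rangle=0$, and Lemma 1 yields $\rho_\varphi=f_\Gamma$.

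Thus each of the three conditions entails $\rho_\varphi=f_\Gamma$. Under this identity $g^{\mathcal T}_\varphi=0$ by (8). Also $\mathfrak D\mathfrak J^\tau(\varphi)=0$, because $\varphi$ is a zero of the nonnegative functional $\mathfrak J^\tau$. The three systems in (9) then coincide, which proves the equivalences. ∎

### 2.3 Regularization of the Volume Mesh

#### 2.3.1 Volume Tracking with an Invariant Shape

Let $\mathbb D\subset\mathbb R^{n+1}$ be a compact, connected $(n+1)$-manifold with smooth boundary, and let $\Omega=\operatorname{int}\mathbb D$. For a shape $\Gamma\subset\Omega$, put $S=\partial\mathbb D\cup\Gamma$. By the Jordan–Brouwer theorem, $\mathbb D\setminus\Gamma$ has two components, $\mathbb D^{\rm in}$ and $\mathbb D^{\rm out}$. Their interiors are the parts of $\mathbb D\setminus S$.

Let $g^{\mathbb D}$ be smooth and positive on $\mathbb D$. Let $f^{\mathbb D}_\Gamma$ be positive and smooth on $\mathbb D\setminus\Gamma$, with the same integral as $g^{\mathbb D}$ over each part. On the group $\operatorname{Diff}_S(\mathbb D)$ of diffeomorphisms fixing $S$ pointwise, define
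$$\mathfrak J^{\mathbb D}(\Phi)=\frac12\int_{\mathbb D}\big(\Phi_*g^{\mathbb D}-f^{\mathbb D}_\Gamma\big)^2\,dx.$$
We take $f^{\mathbb D}_\Gamma\in L^2(\mathbb D)$, since otherwise $\mathfrak J^{\mathbb D}\equiv+\infty$ and there is nothing to minimize or differentiate.

Let $H_S\subset H$ consist of the fields with zero trace on $S$. The standard description of $H_0^1$, applied to each part, shows that $C_c^\infty(\mathbb D\setminus S,\mathbb R^{n+1})$ is dense in $H_S$. The middle expression of (2), with $\rho=\Phi_*g^{\mathbb D}$, represents $\mathfrak D\mathfrak J^{\mathbb D}(\Phi)$ as a bounded functional on $H_S$.

**Theorem 2 (Solutions of the Volume Tracking Problem).** *For $\Phi\in\operatorname{Diff}_S(\mathbb D)$,*
$$\Phi\text{ minimizes }\mathfrak J^{\mathbb D}\iff\mathfrak D\mathfrak J^{\mathbb D}(\Phi)=0\iff\Phi_*g^{\mathbb D}=f^{\mathbb D}_\Gamma\ \text{ on }\mathbb D\setminus\Gamma.$$
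*Such a $\Phi$ exists if and only if*
$$f^{\mathbb D}_\Gamma\text{ agrees on }\mathbb D\setminus\Gamma\text{ with a smooth positive function on }\mathbb D.\tag{R}$$

*Proof.* The map $\Phi$ permutes the two components of $\mathbb D\setminus\Gamma$ and fixes the nonempty set $\partial\mathbb D$, so it preserves both components. Hence $\Phi_*g^{\mathbb D}$ and $f^{\mathbb D}_\Gamma$ have equal integrals over each part.

A minimizer is stationary. At a stationary point, Lemma 1 gives $\Phi_*g^{\mathbb D}=f^{\mathbb D}_\Gamma$ off $S$, and by continuity also on $\partial\mathbb D$. This identity in turn gives $\mathfrak J^{\mathbb D}(\Phi)=0$, so $\Phi$ is a minimizer.

The identity implies (R), because $\Phi_*g^{\mathbb D}$ is smooth and positive on $\mathbb D$. Conversely, under (R), Lemma 2 with $N=\mathbb D$ supplies $\Phi$. ∎

#### 2.3.2 Simultaneous Volume and Shape Regularization

For $\alpha^{\mathbb D}>0$, the bi-level problem of [8] is
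$$\min_{\Phi\in\operatorname{Diff}_{\partial\mathbb D\cup\varphi(M)}(\mathbb D)}\alpha^{\mathbb D}\mathfrak J^{\mathbb D}(\Phi)\qquad\text{s.t. }\varphi\text{ solves (6)}.\tag{10}$$
Let $P:H\to H_S$ be any map that is the identity on $H_S$. The volume gradient $U^{\mathfrak J^{\mathbb D}}\in H_S$ and the fully regularized gradient $U\in H$ solve
$$a(U^{\mathfrak J^{\mathbb D}},V)=\alpha^{\mathbb D}\,\mathfrak D\mathfrak J^{\mathbb D}(\Phi)[V]\qquad\forall V\in H_S,\tag{11}$$
$$a(U,V)=\mathcal D\mathcal J(\Gamma)[V]+\alpha^\tau\langle g^{\mathcal T}_\varphi,V\rangle+\alpha^{\mathbb D}\,\mathfrak D\mathfrak J^{\mathbb D}(\Phi)[PV]\qquad\forall V\in H.\tag{12}$$

**Theorem 3 (Volume and Shape Regularization).**

*(i) Let $\Gamma$ minimize $\mathcal J$. Problem (10) has a solution $(\varphi,\Phi)$ with $\varphi(M)=\Gamma$ if and only if (R) holds for $\Gamma$. In that case both tracking functionals vanish at the solution.*

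*(ii) Whether or not (R) holds, at every pair $\varphi\in\operatorname{Emb}(M,\Omega)$, $\Phi\in\operatorname{Diff}_{\partial\mathbb D\cup\varphi(M)}(\mathbb D)$ we have*
$$U=0\iff\big(\tilde U=0\ \text{ and }\ U^{\mathfrak J^{\mathbb D}}=0\big).$$
*If $U=0$, the first order conditions of the volume tracking problem, of problem (6) and of the original problem all hold. In addition, $\mathfrak J^\tau(\varphi)=\mathfrak J^{\mathbb D}(\Phi)=0$.*

*Proof.* (i) By Theorem 1, some parameterization of $\Gamma$ solves (6) with $\mathfrak J^\tau=0$, so every solution of (6) with image $\Gamma$ has $\mathfrak J^\tau=0$. The upper level problem depends on $\varphi$ only through $\Gamma$. By Theorem 2 it has a solution exactly under (R), and its value is then zero.

(ii) The first two terms on the right of (12) vanish on $H_S$. For $g^{\mathcal T}_\varphi$ this is visible in (8). For $\mathcal D\mathcal J(\Gamma)$ it holds on $C_c^\infty(\mathbb D\setminus S,\mathbb R^{n+1})$ by (7), and extends by density. So the right hand side of (12) restricts on $H_S$ to that of (11), and $U=0$ implies $U^{\mathfrak J^{\mathbb D}}=0$.

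Whenever $U^{\mathfrak J^{\mathbb D}}=0$, the last term of (12) vanishes on all of $H$, because $P$ maps into $H_S$. Then (12) is the system for $\tilde U$. This proves the equivalence.

Finally, $\tilde U=0$ gives $U^{\mathcal J+\mathfrak J^\tau}=U^{\mathcal J}=0$ and $\mathfrak J^\tau(\varphi)=0$ by Theorem 1. Likewise $U^{\mathfrak J^{\mathbb D}}=0$ gives $\mathfrak D\mathfrak J^{\mathbb D}(\Phi)=0$, and hence $\mathfrak J^{\mathbb D}(\Phi)=0$ by Theorem 2. ∎

**Remark 2 (Targets with a Jump).** Suppose that $f^{\mathbb D}_\Gamma$ extends smoothly and positively to the closure of each part separately. This holds for the targets of [8, Section 3.1.2] with smooth data. Apply Lemma 2 to each closure $N$, with $S=\partial N$. The two maps are the identity on $\Gamma$, so they combine to a homeomorphism $\Phi$ of $\mathbb D$. It fixes $\partial\mathbb D\cup\Gamma$, is a diffeomorphism on each closed side, and satisfies $\mathfrak J^{\mathbb D}(\Phi)=0$. For these targets, existence in Theorem 3 is therefore restored by admitting piecewise smooth maps.

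## 3 A Model Problem without a Smooth Solution

We show that the hypotheses of [8] do not imply (R). Let $\mathbb D\subset\mathbb R^2$ be the closed disc of radius $2$ about the origin, let $M$ be the unit circle, and put
$$\mathcal J(\Gamma)=\int_{\mathbb D^{\rm in}}(|x|^2-1)\,dx,\qquad\mathcal D\mathcal J(\Gamma)[V]=\int_\Gamma(|x|^2-1)\,V\cdot\nu\,ds,$$
where $\nu$ is the outer unit normal. The unit circle is the unique minimizer and the only stationary shape.

Take $g^M=1$, $f_\Gamma=2\pi/\operatorname{length}(\Gamma)$ and $g^{\mathbb D}=1+|x|^2$. On each side of $\Gamma$, let $f^{\mathbb D}_\Gamma$ be the mean of $g^{\mathbb D}$ over that side. This is the construction of [8, Section 3.1.2] with $q^{\mathbb D}\equiv1$, and all hypotheses of [8, Thrm. 3] hold.

For the unit circle, the target equals $3/2$ inside and $7/2$ outside, so (R) fails. By Theorem 1, every solution of (6) parameterizes the unit circle. By Theorem 3, problem (10) has no solution, and $U\ne0$ at every pair $(\varphi,\Phi)$.

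**Remark 3 (Gluing along the Shape).** The proof of [8, Thrm. 2] infers that two diffeomorphisms of the closed sides combine smoothly because they agree on $\Gamma$. This inference can fail even under (R). In polar coordinates, $(r,\theta)\mapsto(r,\theta+1-r^2)$ is an area preserving diffeomorphism of the unit disc that fixes the circle, but its extension by the identity is not $C^1$. Lemma 2 avoids the problem, since the field (5) is smooth across $\Gamma$.

## 4 Conclusion and Outlook

The theory of simultaneous shape and mesh regularization reduces to two facts about densities. A stationary density equals its target, and a smooth positive target with the correct masses is reached by one flow. They give consistency of the gradient systems for all admissible targets, and existence of solutions exactly under (R).

We have worked in the $C^\infty$ setting in which the theorems of [8] are stated. The Hölder variant mentioned in [8, Remark 3] is not addressed, as the flow used here does not provide the gain of one derivative obtained in [6]. For applications with discontinuous targets, Remark 2 suggests posing the volume problem over piecewise smooth maps from the outset.
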